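# Optimal Control of Stochastic Games with Temporal Logic Constraints and Unobserved Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite concurrent stochastic games with rational data. The controller sees the state and its own actions, but sees neither the actions of the adversary nor the costs it incurs. It must almost surely satisfy a formula of Linear Temporal Logic over the state labels that includes several surveillance tasks. Subject to this, it minimizes the worst-case expectation of the largest long-run average cost per surveillance cycle. Costs are non-negative, averages are taken along each run, and the adversary sees the whole past. We prove that the optimal value is infinite or algebraic, compute it exactly, and construct ε-optimal strategies when it is finite. The value is computed in exponential time for a fixed formula and in triply exponential time in general. No ergodicity is assumed, and the costs need not be identifiable from the observations.

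## I. Introduction

Markov decision processes (MDPs) and stochastic games are the standard models of a controlled system in a random or hostile environment. A controller for such a system is often asked for two things at once. Its runs must satisfy a formula of Linear Temporal Logic (LTL), and they must be cheap in the long run.

For MDPs, Svoreňová, Černá and Belta [1], building on Ding et al. [2], showed how to satisfy an LTL formula almost surely while minimizing the average cost per surveillance cycle (ACPC). Their controller works in rounds, each of which serves first the formula and then the cost. In its practical form, it ends a round once the average cost of the round is low enough. It therefore has to know what it has paid, and in an MDP it always does.

We ask what can be achieved when it does not. Take a robot that patrols a hostile area and pays for every stage in which an opponent is watching it. The robot knows its position, but has at best noisy evidence of where the opponent looked. A fixed plan for the worst case is not enough: against an opponent who moves simultaneously, near-optimal strategies may have to react to the cost paid so far [3]. The controller must therefore estimate its cost, while the actions that provide evidence may be risky or restricted by the formula.

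Our contribution is an exact computation of the optimal value for finite concurrent games with observed states, full LTL, and any number of surveillance tasks with unobserved non-negative costs (Theorem 1). Earlier work treats parts of this problem.

- Niu and Clark [4] study ACPC and LTL in concurrent games, for stationary controllers.
- Turn-based games with full observation have been solved for mean-payoff parity objectives [5], [6] and for several mean payoffs [7].
- For fully observed concurrent games, mean-payoff values [8] and parity values [9] can each be approximated in polynomial time [10].
- Closest to our setting, Coulomb [11] and Rosenberg, Solan and Vieille [12] prove that the max-min value exists under imperfect monitoring. They treat one average cost per stage, without a temporal constraint.
- Perchet [13] and Mannor, Perchet and Stoltz [14] treat several unobserved costs in games with a single state.

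We know of no earlier algorithm that combines unobserved long-run costs with a temporal constraint in general concurrent games, even for one task.

The proof borrows several ideas. Rounds and the recursion on priorities come from [1], [5], [9]. Rates that depend on a counter come from [8], and adaptive weights for vector costs from [15]. Bounding each cost separately follows [14], and choosing an estimator together with an action distribution follows [16]. The late switch of the adversary to a costlier behavior that looks the same comes from [11], [12]. What we add is a first-order certificate that joins these ideas, with proofs that it is sound and complete.

Sec. II fixes notation and Sec. III states the problem. Sec. IV contains the solution and its complexity. Sec. V works out an example.

## II. Preliminaries

We write $\Delta(Y)$ for the distributions on a finite set $Y$ and $\|\cdot\|$ for the maximum norm. For $\lambda\in\mathbb R_{\ge0}^k$, let $|\lambda|=\sum_i\lambda_i$.

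### A. Game Control

**Definition 1.** A *game* is a tuple $\mathcal G=(S,A,B,P,\mathrm{AP},L,g_1,\dots,g_k)$ with an initial state $s_{init}\in S$. Here $S$ is a finite set of states, and $A$ and $B$ are the finite non-empty action sets of the controller and the adversary. A non-empty set $A(s)\subseteq A$ is enabled in each state. The next state has distribution $P(s,\alpha,\beta)\in\Delta(S)$. The labeling is $L:S\to2^{\mathrm{AP}}$, and the costs are $g_i:S\times A\times B\to[0,1]$.

The upper bound on the costs is only a normalization. At stage $t$ the players choose $\alpha_t$ and $\beta_t$ simultaneously and independently. A *control strategy* $\sigma$ maps each *observed history* $s_0\alpha_0s_1\dots s_t$ to $\Delta(A(s_t))$. An *adversary strategy* $\tau$ maps each full history, which also contains $\beta_0,\dots,\beta_{t-1}$, to $\Delta(B)$. A noisy sensor with finitely many readings is modeled by storing its last reading in the state.

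Stopping times and martingales refer to full histories. A stopping time is *observable* if the observed history determines it. For $R\subseteq S$, let $T_R=\min\{t\ge0:s_t\notin R\}$, which may be infinite.

For $x\in\Delta(A(s))$ and $y\in\Delta(B)$, let $Q_{s,x,y}$ be the law of the observation $(\alpha,s')$, and let $g_i(s,x,y)$ be the expected cost. We write $Q[f]$ for the expectation of $f$ under $Q$. For $u\in\mathbb R^S$, put
$$\mathrm{Pre}\,u(s)=\min_x\max_\beta Q_{s,x,\beta}[u(s')].$$

### B. Linear Temporal Logic

We use the usual syntax and semantics of LTL, with $\mathbf G$ for "always" and $\mathbf F$ for "eventually". A formula $\varphi$ can be translated into a deterministic parity automaton with $2^{2^{O(|\varphi|)}}$ states and $2^{O(|\varphi|)}$ priorities [17]. A run satisfies the *parity condition* if the largest priority that it sees infinitely often is even.

**Definition 2.** The *product* $\mathcal P$ is the game whose states are pairs of a state of $\mathcal G$ and a state of the automaton. The first component moves as in $\mathcal G$ and determines enabled actions, labels and costs. The second reads the labels and determines the priority.

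The controller can compute the automaton state from its observations. Hence strategies for $\mathcal G$ and $\mathcal P$ correspond, and satisfaction of $\varphi$ becomes the parity condition.

### C. Algebraic and Probabilistic Tools

Besides standard martingale theory and convex duality, we use three published facts.

- **(F1)** If a positive function on an interval $(0,b)$ is semialgebraic, that is, first-order definable over the reals with parameters, then it exceeds $\eta^q$ for some integer $q\ge1$ and all small arguments $\eta$ [18].
- **(F2)** Consider a prenex formula over the reals with rational coefficients, bounded degree, one free variable, size polynomial in $n$, and $O(d)$ quantifier blocks. Its quantifiers can be eliminated in time $2^{n^{O(d)}}$ [19].
- **(F3)** For adapted variables in $[0,1]$, consider their partial sums and the partial sums of their conditional means given the past. Almost surely, either both are bounded, or both diverge and their ratio tends to 1 [20].

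Let $H(p,p')=\sum_o(\sqrt{p(o)}-\sqrt{p'(o)})^2$ be the squared Hellinger distance. Total variation distance is at most $\sqrt H$. The following estimate is of a standard kind.

**Proposition 1.** Let $\mathsf P,\mathsf P'$ be laws of infinite sequences over a finite alphabet, given by history-dependent one-step laws $p_t,p_t'$. Put $H_t=H(p_t,p_t')$. For $0<\delta<1$, their total variation distance is at most $2\sqrt\delta+\mathsf P(\sum_tH_t>\delta)$.

*Proof.* Let $\mathsf P''$ use $p''_t=p_t'$ while $H_0+\dots+H_t\le\delta$, and $p''_t=p_t$ afterwards. Under $\mathsf P$, the product
$$\prod_{t<n}\frac{\sqrt{p_t''(o_t)/p_t(o_t)}}{1-H(p_t,p_t'')/2}$$
has mean 1. The denominators have product at least $1-\delta/2$. Thus the length-$n$ marginals of $\mathsf P$ and $\mathsf P''$ have squared Hellinger distance at most $\delta$ for every $n$, and the two laws are within $\sqrt\delta$ in total variation.

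The laws $\mathsf P'$ and $\mathsf P''$ agree outside the event $\{\sum_tH_t>\delta\}$. Its $\mathsf P''$-probability exceeds its $\mathsf P$-probability by at most $\sqrt\delta$. ∎

## III. Problem Formulation

The specification is
$$\phi=\varphi\wedge\mathbf{GF}\pi_1\wedge\dots\wedge\mathbf{GF}\pi_k,$$
where $\varphi$ is any LTL formula and $\pi_1,\dots,\pi_k\in\mathrm{AP}$, with $k\ge1$. Let $h_i(s)=1$ if $\pi_i\in L(s)$, and $h_i(s)=0$ otherwise. The cost and the number of completed cycles of task $i$ after $n$ stages are
$$G_i(n)=\sum_{t<n}g_i(s_t,\alpha_t,\beta_t),\qquad N_i(n)=\sum_{t<n}h_i(s_t).$$
The cost of a run is
$$F=\max_i\ \limsup_{n\to\infty}\frac{G_i(n)}{1+N_i(n)}$$
if it satisfies $\phi$, and $F=\infty$ otherwise. We take the limit superior along each run, whereas [1] takes it after the expectation.

**Problem 1.** Given $\mathcal G$ with rational probabilities and costs, and given $\phi$, compute
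$$V(s_{init})=\inf_\sigma\sup_\tau\mathbb E^{\sigma,\tau}_{s_{init}}[F].$$
If it is finite, find for a given rational $\varepsilon>0$ a strategy that guarantees $V(s_{init})+\varepsilon$.

A strategy with a finite guarantee satisfies $\phi$ almost surely against every adversary.

For $K>0$, we also consider the value $V_K$ obtained by replacing $F$ with $\min(F,K)$. It is meaningful even when almost-sure satisfaction is impossible. With zero costs, $1-V_1$ is the optimal probability of satisfying $\phi$. If every state satisfies every $\pi_i$, the ratios are ordinary mean payoffs.

## IV. Solution

From now on we work in the product, and $S$ denotes its states. There, $F$ does not depend on any finite prefix of a run.

We first define when a vector $X\in\mathbb R_{\ge0}^S$ is certified as a bound on the cost (Sec. IV-A). We then turn a certificate into a strategy (Secs. IV-B and IV-C) and show that the true value has a certificate (Sec. IV-D). The value is therefore the least certified vector (Sec. IV-E).

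### A. Certificates

**Definition 3.** Let $R\subseteq S$, $X\in\mathbb R^S_{\ge0}$, $\eta\in(0,1)$ and $\lambda\in\mathbb R^k_{\ge0}$. An *$(\eta,\lambda)$-witness* consists of a vector $u$ with $\|u-X\|\le\eta$ and, for each $s\in R$, a distribution $x_s\in\Delta(A(s))$ and functions $\xi_{s,i}:A\times S\to[-\eta,\eta]$. For all $s\in R$, $\beta\in B$ and $i$, they must satisfy
$$Q_{s,x_s,\beta}\big[\xi_{s,i}-\xi_{s,i}^2/\eta\big]>\lambda_i\,g_i(s,x_s,\beta),\tag{1}$$
$$Q_{s,x_s,\beta}\Big[u(s')+\sum_i\xi_{s,i}\Big]-(X(s)+\eta)\sum_i\lambda_ih_i(s)<u(s).\tag{2}$$
The *margin* of the witness is the least difference between the two sides of (2).

The vector $X$ is *sustainable on $R$* if for every $\eta\in(0,1)$ there is $r>0$ such that every $\lambda$ with $0<|\lambda|\le r$ has an $(\eta,\lambda)$-witness.

The quantity $\xi_{s,i}/\lambda_i$ is an estimate of cost $i$ computed from the observation. By (1), it is biased upward by enough to cover its variance, whatever the adversary does. By (2), estimated cost above the allowance $X(s)+\eta$ per cycle is compensated, at the exchange rates $\lambda$, by moving to states with smaller $u$.

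For non-empty $R$, let $R^\top$ consist of its states of largest priority, and let $R^-=R\setminus R^\top$.

**Definition 4.** Every $X\ge0$ is *certified* on $\emptyset$. For non-empty $R$, the vector $X$ is certified on $R$ under the following condition.

- If the priority of $R^\top$ is even, $X$ is sustainable on $R$ and certified on $R^-$.
- If it is odd, then for every $\eta>0$ some $u\ge0$ with $\|u-X\|\le\eta$ is certified on $R^-$ and satisfies $\mathrm{Pre}\,u<u$ on $R^\top$.

### B. Controlling unobserved costs

Define the *deficit* of task $i$ by
$$D_i^{X,\varepsilon}(n)=(1-\varepsilon)G_i(n)-\sum_{t<n}(X(s_t)+\varepsilon)h_i(s_t).$$
The controller cannot see the deficits. We show that it can nevertheless drive all of them down, and tell when it has done so.

**Proposition 2.** Let $X$ be sustainable on $R$, and let $\varepsilon\in(0,1)$. There are a control strategy, a constant $C\ge0$, and for each $U>0$ an observable stopping time $T^U$ with $1\le T^U\le T_R$, such that the following hold from every $s_0\in R$ against every adversary.

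(a) $\mathbb EX(s_T)\le X(s_0)+\varepsilon$ for every bounded stopping time $T\le T_R$.

(b) $T^U$ is almost surely finite.

(c) With probability at least $1-\varepsilon$, every task satisfies $D_i^{X,\varepsilon}(n)\le C$ for all $n\le T_R$, and also $D_i^{X,\varepsilon}(T^U)\le-U$ if $T^U<T_R$.

*Proof.* **Step 1: uniform witnesses.** We claim that there is an integer $q\ge1$ such that, for all large $m$, every $\lambda$ with $m^{-2}\le|\lambda|\le k/m$ has an $(m^{-1/q},\lambda)$-witness of margin at least $2m^{-q}$.

The supremum of the admissible $r\le1$ in Definition 3 is a positive semialgebraic function of $\eta$. By (F1), there is $q_1$ such that, for large $m$, all these $\lambda$ have witnesses with $\eta=m^{-1/q_1}$. A witness remains valid for nearby $\lambda$, with at least half its margin. By compactness, some positive margin works for the whole range of $\lambda$.

The supremum of such margins, capped at 1, is semialgebraic in $1/m$. By (F1), it exceeds $2m^{-q_2}$ for some $q_2$ and all large $m$. Increasing $\eta$ preserves a witness and does not reduce its margin, so $q=\max(q_1,q_2)$ proves the claim.

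**Step 2: the strategy.** Put
$$\theta=\varepsilon/3,\qquad \bar X=\|X\|+1,\qquad a=1/(8q^2).$$
Let $m_0$ be a constant large enough for the finitely many estimates below, and put $\eta_0=m_0^{-1/q}$.

The controller keeps counters $e_1,\dots,e_k$, initially equal to $m_0$, and plays in blocks. At the start of a block it sets
$$\bar e_i=\max(e_i,m_0),\quad m=\min_i\bar e_i,\quad\lambda_i=\bar e_i^{\,-1-a},\quad\eta=m^{-1/q},\quad\mu=m^{-q},$$
and takes a witness from Step 1.

Call task $i$ *remote* if $\bar e_i>m^{2q}$. For a remote task, replace every $\xi_{s,i}$ by the constant $\lambda_i\le\mu^2$. The replaced functions had non-negative means, so (2) still holds with margin $2\mu-k\mu^2\ge\mu$. For a non-remote task,
$$\lambda_i\bar e_i=\bar e_i^{\,-a}\ge\eta^{1/4}.\tag{3}$$

In state $s$, the controller plays $x_s$, computes $\xi_i=\xi_{s,i}(\alpha,s')$, and updates
$$e_i\leftarrow e_i+(X(s)+2\theta)h_i(s)-(1-\theta)\xi_i/\lambda_i.\tag{4}$$
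For every task, $|\xi_i|\le\eta$, and the conditional mean of $\xi_i/\lambda_i$ is at least that of the true cost.

After $\ell$ stages of a block, let $\Xi_i$ and $\Lambda_i$ be the sums of $\xi_i$ and of $\lambda_ih_i$ over these stages. The *size* of the block is
$$W=\mu\ell+\sum_i(|\Xi_i|+\Lambda_i).$$
The block ends when $W\ge\sqrt\eta$ or the run leaves $R$. One stage changes $W$ by at most $(2k+1)\eta$. Hence $W\le2\sqrt\eta$ and $\ell\le m^q$ throughout.

**Step 3: a potential for the counters.** Let
$$\Phi(e)=\sum_i\int_{e_i}^\infty\max(z,m_0)^{-1-a}\,dz\ \ge0.$$
Let $v$ be the change of $e$ since the start of the block. By (4), $\sum_i\lambda_i|v_i|\le\bar XW$. Thus $|v_i|/\bar e_i\le2\bar X\eta^{1/4}$ for a non-remote task, by (3). For a remote task, $|v_i|/\bar e_i\le\bar X\ell/m^{2q}\le\bar Xm^{-q}$.

For large $m_0$, the integrand between $e_i$ and $e_i+v_i$ is therefore within a factor $1\pm\theta/(2\bar X)$ of $\lambda_i$. This gives
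$$\Phi(e+v)-\Phi(e)\le-\lambda\cdot v+\theta W/2.\tag{5}$$

By (2), (4) and $\eta\le\theta$, the process
$$u(s_t)-\lambda\cdot v+\mu\ell+\theta\sum_i(\Xi_i+\Lambda_i)\tag{6}$$
is a supermartingale within the block.

For a non-remote task, $\exp(-\Xi_i/\eta)$ is also a supermartingale. This follows from (1) and the inequality $\exp(-z)\le1-z+z^2$ for $|z|\le1$. Hence the negative part of $\Xi_i$ has mean at most $\eta$ at any stopping time in the block. For a remote task, $\Xi_i\ge0$. In both cases, $\mathbb E|\Xi_i|\le\mathbb E\Xi_i+2\eta$.

Combine this with (5), (6) and $\|u-X\|\le\eta$. From the start of a block to any stopping time in it, the conditional expected increase of $X(s_t)+\Phi(e)+\theta W/2$ is at most $(2k+2)\eta$.

Now let $T\le T_R$ be bounded. Sum over the blocks that start before $T$, cutting the last one at $T$, and let $W_j$ be their sizes. Every block except possibly the last has $\theta W/4\ge\theta\sqrt\eta/4\ge(2k+2)\eta$. Therefore
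$$\mathbb E\Big[X(s_T)+\Phi(e(T))+\frac\theta4\sum_jW_j\Big]\le X(s_0)+\frac{k}{a}m_0^{-a}+(2k+2)\eta_0\le X(s_0)+\varepsilon.\tag{7}$$
This proves (a).

By (7), the sizes of the completed blocks have an almost surely finite sum. A run that stays in $R$ has infinitely many blocks, each of size at least $\sqrt\eta$. Along almost every such run, $m\to\infty$. Let $T^U$ be the first time $t\ge1$ at which $\min_ie_i(t)\ge U+2m_0$ or $s_t\notin R$. This proves (b).

If some $e_i\le-C'$, then $\Phi(e)\ge C'm_0^{-1-a}$. By (7), we can choose $C'$ so that, with probability at least $1-\varepsilon/2$, all counters stay above $-C'$ up to time $T_R$.

**Step 4: from estimates to true costs.** Fix $i$ and stop all processes at $T_R$. Let $Y(n)$ be the martingale obtained by summing $g_i-\xi_i/\lambda_i$ minus its conditional mean. Since that mean is non-positive,
$$G_i(n)\le\sum_{t<n}\xi_i/\lambda_i+Y(n).$$

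Write $\mathbb E_t$ for expectation given the history at stage $t$. The conditional variance of $g_i$ is at most $\mathbb E_t\xi_i/\lambda_i$. That of $\xi_i/\lambda_i$ is zero for a remote task, and is otherwise at most $\eta\,\mathbb E_t\xi_i/\lambda_i^2$, by (1).

Let $e^*(t)=\max_{t'\le t}e_i(t')$, which is at least the current $\bar e_i$. Using (3) and $\bar e_i^{\,a-1}\le\sqrt\eta$, we get
$$\mathbb E_t\Big[\Big(\frac{Y(t+1)-Y(t)}{e^*(t)}\Big)^2\Big]\le4\sqrt{\eta_0}\;\mathbb E_t\xi_i.$$
By (7), the partial sums of $\xi_i$ have mean at most $4\bar X/\theta$. So the martingale
$$Z(n)=\sum_{t<n}\frac{Y(t+1)-Y(t)}{e^*(t)}$$
has second moment at most $16\sqrt{\eta_0}\,\bar X/\theta$.

Put $\delta=\theta/(2\bar X)$. For large $m_0$, Doob's inequality shows that, with probability at least $1-\varepsilon/2$, we have $\sup_n|Z(n)|\le\delta/2$ for every task. On this event, summation by parts gives $|Y(n)|\le\delta e^*(n)$, because $e^*$ is non-decreasing. Then (4) yields
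$$e_i(n)\le m_0+\sum_{t<n}(X(s_t)+2\theta)h_i(s_t)-(1-\theta)G_i(n)+\delta e^*(n).\tag{8}$$
Dropping the cost term and maximizing over time gives $e^*(n)\le2(m_0+\bar XN_i(n))$. Hence $\delta e^*(n)\le m_0+\theta N_i(n)$. Substituting this into (8), we obtain
$$D_i^{X,\varepsilon}(n)\le2m_0-e_i(n).$$
This proves (c), with $C=2m_0+C'$. ∎

### C. Strategy for the product

**Proposition 3.** Let $X$ be certified on $R$, and let $\varepsilon\in(0,1)$. There are a control strategy and a constant $C\ge0$ such that the following hold from every $s_0\in R$ against every adversary.

(a) $\mathbb EX(s_T)\le X(s_0)+\varepsilon$ for every bounded stopping time $T\le T_R$.

(b) With probability at least $1-\varepsilon$, $D_i^{X,\varepsilon}(n)\le C$ for all $i$ and all $n\le T_R$.

(c) Almost every run that stays in $R$ satisfies the parity condition and has $D_i^{X,\varepsilon}(n)\to-\infty$ for all $i$.

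*Proof.* We use induction on $|R|$. The empty case is trivial. The strategies below are started afresh at observable times, so their guarantees hold conditionally on the past.

*Even case.* Put $\varepsilon_j=\varepsilon2^{-j-1}$ for $j\ge1$. With parameter $\varepsilon_j$, take the strategy of Prop. 2 on $R$ and the inductive strategy on $R^-$. Let $C_j$ bound both of their constants. Round $j$ has two phases.

1. Play the strategy of Prop. 2 until $T^U$, where $U=C_j+C_{j+1}+1$.
2. Play the inductive strategy for as long as the run is in $R^-$.

Each phase of round $j$ adds at most $\varepsilon_j$ to the expectation of $X$. Since $\sum_j2\varepsilon_j=\varepsilon$, this gives (a).

Call a phase *bad* if its deficit bounds fail. This has conditional probability at most $\varepsilon_j$. The increments of $D_i^{X,\varepsilon}$ are at most those of $D_i^{X,\varepsilon_j}$. So, if round $j$ has no bad phase, each deficit stays at most $C_j$ above its value at the start of the round. If such a round is completed within $R$, each deficit ends at least $C_{j+1}+1$ below that value.

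With probability at least $1-\varepsilon$ no phase is bad, which gives (b) with $C=C_1$. By the Borel–Cantelli lemma, almost surely only finitely many phases are bad. Thus the deficits tend to $-\infty$ on almost every run with infinitely many rounds. Such a run visits $R^\top$ infinitely often and satisfies the parity condition. First phases end almost surely, so almost every other run that stays in $R$ has an infinite second phase. There, induction gives (c).

*Odd case.* Take $u$ from Definition 4 with $\|u-X\|\le\varepsilon/4$. For some $\mu>0$, every state of $R^\top$ has a mixed action that lowers the expectation of $u$ by at least $\mu$ against every $\beta$. Put
$$\bar\nu=\frac{2(\|u\|+1)}{\mu},\qquad \varepsilon'=\min\Big\{\frac\mu2,\ \frac{\varepsilon}{4(\bar\nu+1)}\Big\}.$$
Play these mixed actions in $R^\top$. During each sojourn in $R^-$, play the inductive strategy for $u$ and $\varepsilon'$, whose constant we call $C'$.

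Let $\nu$ count the stages spent in $R^\top$ before $T$. At most $\nu+1$ sojourns start before $T$, so
$$\mathbb Eu(s_T)\le u(s_0)-\mu\mathbb E\nu+\varepsilon'(\mathbb E\nu+1)\le u(s_0)+\varepsilon'-\tfrac\mu2\mathbb E\nu.$$
This proves (a). It also bounds the expected number of visits to $R^\top$ before $T_R$ by $\bar\nu$.

Almost every run that stays in $R$ therefore ends in an infinite sojourn. The increments of $D_i^{X,\varepsilon}$ are at most those of $D_i^{u,\varepsilon'}$, so (c) follows by induction.

Finally, except with probability $\varepsilon/2+\varepsilon'(\bar\nu+1)\le\varepsilon$, there are at most $2\bar\nu/\varepsilon$ visits to $R^\top$ and no sojourn exceeds its bound $C'$. This gives (b) with $C=(2\bar\nu/\varepsilon+1)(C'+1)$. ∎

**Proposition 4.** Pay $X(s_{T_R})$ on runs that leave $R$, and $F$ on the others. From $s_0\in R$, the strategy of Prop. 3 has expected payment at most $(X(s_0)+2\varepsilon)/(1-\varepsilon)$.

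*Proof.* Let $X^*=\limsup_tX(s_{\min(t,T_R)})$. For $\gamma>0$, stop at the first $t\le T_R$ with $X(s_t)\ge\mathbb E_tX^*-\gamma$. This time is almost surely finite, since $\mathbb E_tX^*\to X^*$. Part (a), bounded convergence and $\gamma\to0$ give $\mathbb EX^*\le X(s_0)+\varepsilon$.

On almost every run that stays in $R$, part (c) forces $N_i(n)\to\infty$ for all $i$, and gives $F\le(X^*+\varepsilon)/(1-\varepsilon)$. On a run that leaves $R$, the payment is $X^*$. ∎

### D. Existence of certificates

We begin with one stage. If cheap estimators do not exist, the adversary has a reference action $y$ and, for each task, a costly alternative $z_i$ that looks similar.

**Proposition 5.** Fix $s,x,u$ and write $Q_y=Q_{s,x,y}$. Let $\eta,\delta>0$ and $\lambda\ge0$ satisfy $\lambda_i(1+1/\delta)\le\eta/8$ for all $i$. Let $J$ be the minimum of $\max_\beta Q_\beta[u(s')+\sum_i\xi_i]$ over all $\xi_i$ with values in $[-\eta,\eta]$ that satisfy the non-strict form of (1). Then there are $y,z_1,\dots,z_k\in\Delta(B)$ with
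$$J\le Q_y[u(s')]+\sum_i\Big((1+\delta)\lambda_ig_i(s,x,z_i)-\frac\eta{32}H(Q_y,Q_{z_i})\Big).$$

*Proof.* The feasible $\xi_i$ form a compact convex set, and the constant $\eta/2$ is strictly feasible. By the minimax theorem, there is $y$ with $J=Q_y[u(s')]+\sum_iJ_i$, where $J_i$ is the minimum of $Q_y[\xi_i]$ over feasible $\xi_i$.

Fix $i$. Lagrange duality gives $\kappa\ge0$ and $z\in\Delta(B)$ with
$$J_i=\kappa\lambda_ig_i(s,x,z)+\min_{\|\xi\|\le\eta}\big(Q_y[\xi]-\kappa Q_z[\xi-\xi^2/\eta]\big).$$
For an observation $o$, put $p=Q_y(o)$ and $p'=\kappa Q_z(o)$. Choose $\xi(o)=\eta(p'-p)/(2(p+p'))$, or 0 if both vanish. The contribution of $o$ is then at most
$$-\frac\eta4\,\frac{(p-p')^2}{p+p'}\le-\frac\eta4\big(\sqrt p-\sqrt{p'}\big)^2.$$
So $J_i\le\kappa\lambda_ig_i(s,x,z)-\eta w^2/4$, where $w$ is the Euclidean distance between $\sqrt{Q_y}$ and $\sqrt{\kappa Q_z}$.

Since $\sqrt{Q_y}$ and $\sqrt{Q_z}$ are unit vectors, $|1-\sqrt\kappa|\le w$. Hence $H(Q_y,Q_z)\le4w^2$ and $\kappa\le1+\delta+(1+1/\delta)w^2$. As $g_i\le1$, we get
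$$J_i\le(1+\delta)\lambda_ig_i(s,x,z)-\eta w^2/8,$$
and the claim follows with $z_i=z$. ∎

Fix $K>0$. For $Y\in[0,K]^S$, let $\mathrm{val}_R(Y)(s)$ be the inf-sup value from $s$ of the game that pays $Y(s_{T_R})$ on leaving $R$, and $\min(F,K)$ on staying. The map $\mathrm{val}_R$ is monotone and 1-Lipschitz, and it depends only on the entries of $Y$ outside $R$.

If $X=\mathrm{val}_R(X)$, then
$$X=\mathrm{Pre}\,X\text{ on }R,\qquad X=\mathrm{val}_{R'}(X)\text{ for all }R'\subseteq R.\tag{9}$$
Indeed, after one stage or at time $T_{R'}$, the controller can restart with a near-optimal strategy. At the same time, the adversary can switch to a near-best reply to the continuation of $\sigma$, since it knows the observed history. The past does not affect $F$, so these two options give the two inequalities.

**Proposition 6.** If $X=\mathrm{val}_R(X)$ and $X<K$ on $R$, then $X$ is sustainable on $R$.

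*Proof.* Suppose that, for some $\eta$, there are non-zero vectors $\lambda^j\to0$ without witnesses. Put
$$\theta=\min\Big\{\frac\eta2,\ \min_R(K-X)\Big\},\qquad\delta=\frac{\eta}{2K+1}.$$
We may assume that Prop. 5 applies to every $\lambda^j$. We show that the adversary can then raise the value at some state by $\theta$.

**Step 1: vectors for the adversary.** Fix $j$. Let $\mathcal Bu(s)$ be the minimum of the worst-case left side of (2), over all $x_s,\xi_{s,i}$ that satisfy the non-strict form of (1). The map $\mathcal B$ is 1-Lipschitz.

No $u$ with $\|u-X\|\le\eta$ has $\mathcal Bu<u$ on all of $R$. Otherwise, mixing each $\xi_{s,i}$ slightly with the constant $\eta/2$ would make (1) strict and produce a witness.

Consider the box of vectors with $X\le u\le X+\theta$ on $R$ and $u=X$ elsewhere. For $\mu>0$, map $u$ to $\mathcal Bu+\mu$, clipped to this box. By Brouwer's theorem there is a fixed point. It must reach $X+\theta$ at some state of $R$, since otherwise $\mathcal Bu<u$ on $R$. Letting $\mu\to0$ along a subsequence gives a vector $u^j$ in the box with
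$$\max_R(u^j-X)=\theta,\qquad \mathcal Bu^j\ge u^j\text{ wherever }u^j>X.$$

Pass to a subsequence with $u^j\to u^\infty$. Let $R_+=\{s:u^\infty(s)>X(s)\}$, and choose $s_0$ with $u^\infty(s_0)=X(s_0)+\theta$. We may assume that $u^j>X$ on $R_+$ for all $j$.

By Prop. 5, for every $j$, $s\in R_+$ and $x$, there are $y,z_1,\dots,z_k$ with
$$u^j(s)\le Q_{s,x,y}[u^j(s')]+\lambda^j\cdot\tilde d-\frac\eta{32}\sum_iH(Q_{s,x,y},Q_{s,x,z_i}),\tag{10}$$
where
$$\tilde d_i=(1+\delta)g_i(s,x,z_i)-(X(s)+\eta)h_i(s).$$
Note that $|\tilde d_i|\le K+2$.

**Step 2: a reference strategy.** Fix a control strategy $\sigma$ and $\gamma>0$. Start in $s_0$, and stop all processes on leaving $R_+$. At each stage, apply (10) to the distribution $x$ prescribed by $\sigma$, with an index $j$ specified below. The reference strategy $\tau_0$ plays $y$.

Let $\tilde D(t)$, $\tilde G_i(t)$ and $\mathcal H(t)$ be the sums, over the stages before $t$, of $\tilde d$, of $g_i(s,x,z_i)$, and of $\sum_iH(Q_{s,x,y},Q_{s,x,z_i})$. These are functions of the observed history. We call $\tilde G_i$ the *virtual cost*, since $z_i$ is not actually played.

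The index $j$ is chosen in phases $n=1,2,\dots$. Put $\gamma_n=\gamma2^{-n}$. At the start $t_n$ of phase $n$, choose $j$ so large that
$$\|u^j-u^\infty\|\le\gamma_n,\qquad|\lambda^j|(K+2)(t_n+1)\le\gamma_n.$$
The phase ends at the first $t>t_n$ with $\lambda^j\cdot\tilde D(t)\ge0$. Thus $\lambda^j\cdot\tilde D$ is at least $-\gamma_n$ at the start of the phase. It is at most $\gamma_n$ throughout, including at the end.

During phase $n$, put
$$M_t=u^j(s_t)+\lambda^j\cdot\tilde D(t)-\frac\eta{32}\mathcal H(t)+3\sum_{n'<n}\gamma_{n'}.$$
A change of phase lowers the first two terms by at most $2\gamma_n+2\gamma_{n+1}=3\gamma_n$, which the last term restores. By (10), $M_t$ is therefore a submartingale under $\sigma,\tau_0$. Moreover,
$$M_0\ge u^\infty(s_0)-\gamma,\qquad M_t\le u^\infty(s_t)+4\gamma-\frac\eta{32}\mathcal H(t).\tag{11}$$
So $M_t$ converges almost surely to a finite limit $M_\infty$, with $\mathbb EM_\infty\ge M_0$. It follows that $\mathcal H(\infty)<\infty$ almost surely.

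On almost every run that stays in $R_+$, some $\tilde D_i$ does not tend to $-\infty$. If there are infinitely many phases, some coordinate is non-negative at the end of each. If there is a last phase, convergence of $M_t$ keeps $\lambda^j\cdot\tilde D$ bounded below.

Define the virtual payment $f_i$ as follows.

- If the run leaves $R_+$, it is $X$ at the exit state.
- If the run stays and $N_i$ is bounded, it is $K$.
- Otherwise, it is $\min\{K,\limsup_t\tilde G_i(t)/(1+N_i(t))\}$.

In the third case, if $\tilde D_i$ does not tend to $-\infty$, the limit superior is at least
$$\frac{\liminf_tX(s_t)+\eta}{1+\delta}\ge\liminf_tX(s_t)+\frac\eta2\ge\liminf_tu^\infty(s_t).$$
Also, $u^\infty\le K$ everywhere and $u^\infty=X$ outside $R_+$. By (11), $\max_if_i\ge M_\infty-4\gamma$ almost surely. Therefore
$$\mathbb E^{\sigma,\tau_0}\max_if_i\ge X(s_0)+\theta-5\gamma.\tag{12}$$

**Step 3: making a virtual cost real.** Let $I$ be the least index maximizing $f_i$. It is a measurable function of the infinite observed history. So, for all large $n$, some function $I_n$ of the first $n$ observations equals $I$ with probability at least $1-\gamma$ under $\sigma,\tau_0$.

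Let $\tau_n$ play $y$ before stage $n$ and $z_{I_n}$ from then on. It computes phases and actions from the observed history by the same rules as $\tau_0$. Under $\tau_0$, the tail $\mathcal H(\infty)-\mathcal H(n)$ tends to 0 almost surely. By Prop. 1, for large $n$ the laws of the observed history under $\tau_0$ and $\tau_n$ are within $\gamma$ in total variation. With (12), this gives
$$\mathbb E^{\sigma,\tau_n}f_{I_n}\ge X(s_0)+\theta-(5+2K)\gamma.$$

Under $\tau_n$, from stage $n$ on, the virtual cost of task $I_n$ at each stage is the conditional mean of its true cost. By (F3), the two give the same long-run cost per cycle on almost every run that stays in $R_+$ and has $N_{I_n}\to\infty$. Hence the true payment in the game defining $\mathrm{val}_{R_+}(X)$ is almost surely at least $f_{I_n}$.

Since $\sigma$ and $\gamma$ were arbitrary, $\mathrm{val}_{R_+}(X)(s_0)\ge X(s_0)+\theta$. This contradicts (9). ∎

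**Proposition 7.** If $X=\mathrm{val}_R(X)$ and $X<K$ on $R$, then $X$ is certified on $R$.

*Proof.* We use induction on $|R|$. The empty case is trivial, and the even case follows from Prop. 6, (9) and the induction hypothesis.

In the odd case, let $\delta\in(0,1)$. Map $u\in[0,K]^S$ to $\mathrm{val}_{R^-}(Y)$, where
$$Y=\delta K+(1-\delta)\mathrm{Pre}\,u\ \text{ on }R^\top,\qquad Y=X\ \text{ elsewhere}.$$
This map is a monotone contraction. By (9), it sends $X$ to a vector at least $X$. Its fixed point $u_\delta$ therefore satisfies $u_\delta\ge X$ and $u_\delta=\mathrm{val}_{R^-}(u_\delta)$.

Let $z$ be a limit point of $u_\delta$ as $\delta\to0$. Then $z=X$ outside $R$, $z=\mathrm{Pre}\,z$ on $R^\top$, and $z=\mathrm{val}_{R^-}(z)$. We show that $z\le X$.

Fix $\sigma$ and $\gamma>0$. In $R^\top$, let the adversary choose an action that does not lower the expectation of $z$. In the $j$-th sojourn in $R^-$, let it play a $\gamma2^{-j}$-best reply to the continuation of $\sigma$ in the game defining $\mathrm{val}_{R^-}(z)$.

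Divide the run, up to $T_R$, into such stages and sojourns. Let $Z_n$ be $z$ at the end of the $n$-th piece, or $\min(F,K)$ if that piece is infinite. Keep $Z_n$ constant after the last piece. Then $\mathbb EZ_n\ge z(s_0)-\gamma$.

With finitely many pieces, the payment in the game defining $\mathrm{val}_R(X)$ is $\lim_nZ_n$. With infinitely many, the parity condition fails and the payment is $K$. In both cases it is at least $\limsup_nZ_n$. Fatou's lemma gives $X=\mathrm{val}_R(X)\ge z$.

Thus $u_\delta\to X$. For small $\delta$ we have $u_\delta<K$ on $R$, so $u_\delta$ is certified on $R^-$ by induction. On $R^\top$, the relation $u_\delta=\delta K+(1-\delta)\mathrm{Pre}\,u_\delta<K$ implies $\mathrm{Pre}\,u_\delta<u_\delta$. ∎

### E. The optimal value

Call $Z\subseteq S$ *closed* if each of its states has an action that surely keeps the run in $Z$ against every $\beta$. Let $\mathcal P_Z$ be the game on $Z$ with only these actions enabled.

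**Theorem 1.** Let the product $\mathcal P$ have rational data, size $n$ and $d$ priorities.

1. For every $K>0$, $V_K(s)$ is the minimum of $X(s)$ over all $X\in[0,K]^S$ that are certified on $\{s':X(s')<K\}$.
2. $V(s)$ is the minimum of $X(s)$ over all closed $Z\ni s$ and all $X\in\mathbb R_{\ge0}^Z$ that are certified on $Z$ in $\mathcal P_Z$. It is $\infty$ if there are none.
3. $V(s)$ is infinite or algebraic and can be computed exactly in time $2^{n^{O(d)}}$. The same holds for $V_K(s)$ when a rational $K$ is part of the input.
4. If $V(s)<\infty$, then for every rational $\varepsilon>0$ one can construct a computable randomized control strategy that, from $s$ and against every adversary, satisfies $\phi$ almost surely and has $\mathbb EF\le V(s)+\varepsilon$.

*Proof.* (1) Leaving $\{X<K\}$ pays $K$, which bounds $\min(F,K)$. So Prop. 4 gives $V_K\le X$ for every such $X$. By (9) and Prop. 7, $V_K$ itself is certified on $\{V_K<K\}$.

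(2) No run of $\mathcal P_Z$ leaves $Z$, so Prop. 4 gives $V\le X$ on $Z$.

Conversely, let $Z=\{V<\infty\}$, and suppose it is non-empty. Consider a strategy with a finite guarantee. It cannot reach a state outside $Z$ with positive probability against any adversary, since the adversary could then make the expected cost arbitrarily large. At every reachable history it therefore uses only actions of $\mathcal P_Z$. Hence $Z$ is closed, and $V$ is also the value of $\mathcal P_Z$.

Take $K>\max_ZV$, and let $X$ be the value $V_K$ of $\mathcal P_Z$. Then $X\le V<K$ on $Z$. By Prop. 7, $X$ is certified on $Z$. Thus $V\le X$, and equality holds.

(3) For fixed $R$, Definitions 3 and 4 form a first-order formula in $X$ of polynomial size and bounded degree. Each priority contributes at most four quantifier blocks. Enumerate the sets $R$ in part 1, or $Z$ in part 2, and apply (F2) to the statement that some admissible $X$ has $X(s)\le c$. The value is the least $c$ satisfying one of the resulting formulas. It is algebraic and is found by isolating the roots of their polynomials.

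(4) Apply Props. 3 and 4, with a sufficiently small parameter, to the algebraic vector $V$ on $Z=\{V<\infty\}$. Every choice in the construction is effective. Witnesses, mixed actions and the vectors $u$ are algebraic sample points of non-empty semialgebraic sets. The exponent $q$, with a threshold for $m$, is found by testing the first-order claim of Step 1 of Prop. 2 for $q=1,2,\dots$. The remaining constants are given by explicit inequalities. Since $a$ is rational, all counters and action probabilities are real algebraic numbers. ∎

### F. Complexity and discussion

For an LTL specification, the value is computed in time
$$2^{|\mathcal G|^{2^{O(|\varphi|)}}}.$$
For fixed $\varphi$ this is exponential, even if the number of tasks is part of the input. In general it is triply exponential. Deciding whether $V_1<1$ is already 2EXPTIME-hard for MDPs with zero costs [21]. We do not close this gap.

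The strategies use randomization and unbounded memory. Exactly optimal strategies need not exist, already in the fully observed Big Match [3].

The assumption that the state is observed cannot simply be dropped. With hidden states, almost-sure satisfaction of parity conditions is undecidable [22], and optimal average costs cannot be approximated [23], even without an adversary.

## V. Case Study

We use a variant of the Big Match [3] to show how a formula can raise the optimal cost solely by restricting information.

A robot has three patrol states $w,w_0,w_1$ with identical dynamics, and starts in $w$. There are two absorbing states $c_0,c_1$, with costs 0 and 1 per stage. Every state is a surveillance state. In a patrol state the adversary chooses $\beta\in\{0,1\}$, and the robot incurs the unobserved cost $\beta$. The robot has three actions.

- *Wait* leads to $w$.
- *Scan* leads to $w_o$, where the reading $o\in\{0,1\}$ equals $\beta$ with probability $p>1/2$.
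- *Leave* leads to $c_{1-\beta}$.

The proposition $\mathtt{scan}$ holds in $w_0$ and $w_1$.

First let $\varphi=\mathit{true}$. Put $X=1/2$ on the patrol states, $X(c_j)=j$, and $u=X$. On patrol, leave with probability $\lambda$ and scan otherwise. Use $\xi=0$ after leaving and
$$\xi=\lambda\Big(\frac{o-1+p}{2p-1}+\frac\eta2\Big)$$
after scanning. In $c_j$, use $\xi=\lambda(j+\eta/2)$.

On patrol, $\xi$ has mean $\lambda(\beta+\eta/2)+O(\lambda^2)$, and the expected change of $u$ is $\lambda(1/2-\beta)$. For fixed $\eta$ and $p$, both (1) and (2) hold at every state with slack $\lambda\eta/2-O(\lambda^2)$. So $X$ is certified. An adversary that plays uniformly at random forces expected cost $1/2$. Hence $V(w)=1/2$, however weak the sensor is.

Now let $\varphi=\mathbf{FG}\neg\mathtt{scan}$. If the robot could read its costs, the value would remain $1/2$, because it could wait instead of scanning. With unobserved costs, the value is 1.

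To see this, fix an almost surely correct strategy and $\gamma>0$. Against the constant action $\beta=0$, there is a stage $n$ from which, with probability at least $1-\gamma$, the robot neither scans nor leaves. Let the adversary switch to $\beta=1$ at stage $n$. Waiting reveals nothing, so this event keeps its probability. On it, the robot has either reached $c_1$ or waits forever at cost 1 per stage. Thus $V(w)\ge1-\gamma$ for every $\gamma$, while always waiting guarantees 1.

## VI. Conclusion

We studied finite concurrent stochastic games in which the controller observes the state but not the adversary's actions or the costs. For rational data, the optimal worst-case expected cost per cycle under an almost-sure LTL constraint is exactly computable, for any number of surveillance tasks. The value is the least vector with a first-order certificate. The certificate supplies cost estimators for an ε-optimal controller. Where the required estimators do not exist, the adversary can raise the cost while barely changing what the controller sees.

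## References

[1] M. Svoreňová, I. Černá, C. Belta. Optimal control of MDPs with temporal logic constraints. arXiv:1303.1942, 2013.

[2] X. C. Ding, S. L. Smith, C. Belta, D. Rus. MDP optimal control under temporal logic constraints. *CDC*, 2011.

[3] D. Blackwell, T. S. Ferguson. The Big Match. *Ann. Math. Statist.* 39, 1968.

[4] L. Niu, A. Clark. Optimal secure control with linear temporal logic constraints. arXiv:1907.07556, 2019.

[5] K. Chatterjee, T. A. Henzinger, M. Jurdziński. Mean-payoff parity games. *LICS*, 2005.

[6] K. Chatterjee, L. Doyen, H. Gimbert, Y. Oualhadj. Perfect-information stochastic mean-payoff parity games. *FoSSaCS*, 2014.

[7] K. Chatterjee, L. Doyen. Perfect-information stochastic games with generalized mean-payoff objectives. *LICS*, 2016.

[8] J.-F. Mertens, A. Neyman. Stochastic games. *Int. J. Game Theory* 10, 1981.

[9] L. de Alfaro, R. Majumdar. Quantitative solution of omega-regular games. *J. Comput. Syst. Sci.* 68, 2004.

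[10] A. Asadi, K. Chatterjee, R. Ibsen-Jensen, P. Totzke. Approximating the values of concurrent stochastic games in polynomial time. arXiv:2612.28612, 2026.

[11] J.-M. Coulomb. Stochastic games without perfect monitoring. *Int. J. Game Theory* 32, 2003.

[12] D. Rosenberg, E. Solan, N. Vieille. The MaxMin value of stochastic games with imperfect monitoring. *Int. J. Game Theory* 32, 2003.

[13] V. Perchet. Approachability of convex sets in games with partial monitoring. *J. Optim. Theory Appl.* 149, 2011.

[14] S. Mannor, V. Perchet, G. Stoltz. A primal condition for approachability with partial monitoring. *J. Dynamics and Games* 1, 2014.

[15] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6, 1956.

[16] T. Lattimore, C. Szepesvári. Exploration by optimisation in partial monitoring. *COLT*, 2020.

[17] N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. *Log. Methods Comput. Sci.* 3, 2007.

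[18] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998, Ch. 2.

[19] S. Basu, R. Pollack, M.-F. Roy. On the combinatorial and algebraic complexity of quantifier elimination. *J. ACM* 43, 1996.

[20] D. Freedman. Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product. *Ann. Probab.* 1, 1973.

[21] C. Courcoubetis, M. Yannakakis. The complexity of probabilistic verification. *J. ACM* 42, 1995.

[22] C. Baier, N. Bertrand, M. Größer. On decision problems for probabilistic Büchi automata. *FoSSaCS*, 2008.

[23] O. Madani, S. Hanks, A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artif. Intell.* 147, 2003.
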